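# Eliminating Repeated Passes in Memory-Bounded Learning via Read-Once Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with little memory can compensate by rereading its training data. We show that, for random data, this ability can be simulated at polynomial cost. Consider any class of $N$ distributions and any learner that makes $q$ passes over $T$ independent examples with $S$ bits of memory. We construct a one-pass learner with $\widetilde O((qS)^2\log N)$ bits and $T\cdot\widetilde O((qS)^2\log N)$ examples. On every distribution in the class, its output is within any prescribed constant total variation distance of the original output. No assumption is made on the loss, the likelihood ratios, or the length of an example. Thus every one-pass memory–sample lower bound implies a multi-pass bound. When $qS$ and $\log N$ are polylogarithmic, the two paradigms have the same sample complexity up to polylogarithmic factors in samples and memory. For sequences of different tasks, the same theorem replaces the rereading of old examples by fresh visits to old tasks. Three separations show that task visits cannot be eliminated and that the overhead must grow polynomially in both $q$ and $\log N$.

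## 1 Introduction

Simulation theorems determine what a computational resource is worth. Savitch (1970) showed that nondeterminism can be removed by squaring the space. No such exchange exists for passes over a worst-case stream: the median needs linear memory in one pass, but only polylogarithmic memory in logarithmically many (Munro and Paterson, 1980).

The data of a learning problem are random, so the value of a pass is less clear. A learner that cannot reread an example can still draw another. Yet a second pass can process the beginning of a dataset using information extracted from its end, and fresh examples do not reproduce this correlation. This difficulty has made multi-pass lower bounds much harder to prove than one-pass bounds (Garg et al., 2019; Lyu et al., 2023).

Su, Wang and Chang (2026) propose comparing learning paradigms through compilers that transform every learner for one paradigm into a learner for another. Their protocol–objective–resource (POR) framework establishes special-case containments and monotonicity in replay memory. They leave open a theory that trades several resources against one another. We study a basic instance:

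> **Can every learner that rereads its data be replaced by a learner of comparable memory that sees each example once?**

**Contributions.**

- **A general pass-elimination theorem.** Theorem 3.1 compiles any multi-pass learner into one that never rereads an example. Up to logarithms, both the new memory and the factor lost in samples are $(qS)^2\log N$. The output law is approximately preserved, so every objective defined on the output transfers.
- **Two structural results.** Proposition 3.4 shows that a change in a multi-pass learner's behavior is visible to small one-pass programs. Proposition 3.5 shows that if such programs learn little about a random environment, then one fixed environment imitates it. Neither result depends on $N$.
- **Consequences for representative paradigms.** Section 4 shows that one pass suffices for supervised and episodic meta-learning, with the stated overhead. It fails exponentially for a continual problem with two tasks.

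**Scope.** As is standard for memory–sample tradeoffs, we count the memory retained between observations and do not restrict computation. All passes read the data in the same order. The theorem is most informative when examples are long, or signals weak, relative to $qS$ and $\log N$.

## 2 Preliminaries: Learners and Experiments

We write $\log$ for the binary logarithm and measure mutual information in nats. Total variation distance is $\mathrm{TV}$, and $d_H^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. We use Pinsker's inequality and the bounds $d_H^2\le 2\,\mathrm{TV}$ and $d_H^2\le\mathrm{KL}$.

### 2.1 Environments and learners

Observations belong to a finite set $\mathcal Z$, whose size enters none of our bounds. An *environment* is a tuple $D=(D_1,\dots,D_T)$ of distributions on $\mathcal Z$. It generates independent observations $z_t\sim D_t$. It is *stationary* if all $D_t$ are equal.

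**Definition 2.1 (Multi-pass learner).** A $(q,S,T)$-learner $\mathcal A$ has at most $2^S$ states, where $S\ge1$, and a fixed initial state. It reads $z_1,\dots,z_T$ in order $q$ times. At position $t$ of pass $j$, it changes state according to a stochastic kernel $K_{j,t}(\cdot,\cdot\mid z_t)$. Its output is a randomized function of its final state. We write $\mathcal A(D)$ for the output law and put $B=qS$.

**Definition 2.2 (Read-once learner).** A *sweep* draws $n_1$ fresh observations from $D_1$, then $n_2$ from $D_2$, and so on, showing each observation once. A *read-once learner* performs sweeps with bounded memory, choosing the counts at the start of each sweep.

*Description and purpose.* These definitions separate returning to an example from returning to its distribution. In a stationary environment, successive sweeps form a single i.i.d. stream, so a read-once learner is a one-pass learner.

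### 2.2 Experiments

An *experiment with memory $M$* performs one sweep with fixed counts and $M$ bits of memory. It outputs a string $Y$ of length $|Y|\le M$, determined by its final state. A *probe* is an experiment with $n_1=\dots=n_T=1$.

For an experiment $F$, let $F(D)$ be its output law. For a finitely supported prior $\rho$ on environments, put $F(\rho)=\mathbb E_{D\sim\rho}F(D)$.

## 3 Structural Results

### 3.1 Pass elimination

**Theorem 3.1 (Pass elimination).** There is an absolute constant $C$ such that the following holds. Let $\mathcal C$ be a class of $N$ environments, let $\mathcal A$ be a $(q,S,T)$-learner, and let $0<\varepsilon<1/2$. Put
$$
\Lambda=\log(2qST/\varepsilon),\qquad R=C\,(qS)^2\,\Lambda^3\,\varepsilon^{-5}\log(2N).
$$
There is a read-once learner $\mathcal A'$ using at most $R$ bits, $R$ sweeps and $R\Lambda T$ observations such that
$$
\mathrm{TV}(\mathcal A(D),\mathcal A'(D))\le\varepsilon\qquad\text{for every }D\in\mathcal C.
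$$
If the environments are stationary, $\mathcal A'$ is a one-pass learner.

*Description and significance.* The compiler knows $\mathcal A$ and $\mathcal C$, but not the environment or the objective. Its memory depends only polylogarithmically on $T$, and its sample size is nearly linear in $T$.

**Corollary 3.2 (Lower-bound transfer).** Let $\mathcal C$ be stationary, and assign to each $D\in\mathcal C$ an arbitrary set of acceptable outputs. Suppose that no one-pass learner with $R$ bits and $R\Lambda T$ observations succeeds throughout $\mathcal C$ with probability $1-\delta-\varepsilon$. Then no $(q,S,T)$-learner does so with probability $1-\delta$.

*Description and significance.* This is immediate from Theorem 3.1. The one-pass lower bound is used as a black box.

**Remark 3.3 (Infinite classes).** Suppose that every distribution in a stationary class is within total variation distance $\varepsilon/(R\Lambda T)$ of one of $N$ representatives. Compiling for the representatives gives error at most $3\varepsilon$ on the whole class, since neither learner sees more than $R\Lambda T$ observations. Thus $\log N$ may be read as a metric entropy.

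### 3.2 The two structural properties

**Proposition 3.4 (One-pass witnesses).** Fix a $(q,S,T)$-learner $\mathcal A$ and an environment $\mu$. Let $J$ be an integer with $\zeta:=8(B+1)2^{-J}\le1$, and put $\Gamma=8(B+1)J$. There are a probe $F$ and a randomly chosen probe $G_\xi$, both with memory $O(B+\log(2TJ))$, such that:

1. the expected output length of $G_\xi$ under $\mu$, averaged over $\xi$, is $O(\log(2BT))$;
2. for every environment $D$,
$$
\mathrm{TV}(\mathcal A(D),\mathcal A(\mu))\le
\Gamma\,\mathbb E_\xi\mathrm{TV}(G_\xi(D),G_\xi(\mu))
+11\sqrt\Gamma\,d_H(F(D),F(\mu))+12\sqrt\zeta .
$$

*Description and significance.* The same probes work for every $D$. Ignoring logarithms, a constant change in the learner's output produces either a signal of squared size $1/B$ in a $B$-bit string, or one of squared size $1/B^2$ in a short string. Either signal costs about $B^2$ bits to accumulate.

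For $0<\theta\le1/64$, define
$$
\ell=5\ln(T/\theta),\qquad \gamma=\frac{\theta^2}{1000\,\ell}.
$$
Call an experiment with $n$ observations *productive* for $\rho$ if, when $D\sim\rho$,
$$
I(D;Y)\ge\gamma\Bigl(1+\mathbb E|Y|+\frac{n}{2T\ell}\Bigr).\tag{1}
$$

**Proposition 3.5 (A surrogate environment).** There is an absolute constant $C_0$ such that the following holds. Let $M=M_0+C_0\ell$ satisfy $\gamma M\le1/20$. If no experiment with memory $M$ is productive for $\rho$, then there is an environment $\mu$ such that
$$
\mathrm{TV}(F(\rho),F(\mu))\le33\theta
$$
for every probe $F$ with memory $M_0$.

*Description and significance.* The compiled learner runs productive experiments for its current posterior and stores their outputs. It cannot continue for long, because the environment has entropy at most $\ln N$. When it stops, the two propositions show that $\mathcal A(\mu)$ is a good output law. The surrogate $\mu$ need not belong to $\mathcal C$.

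## 4 Relations Among Representative Paradigms

### 4.1 Supervised and episodic meta-learning

Supervised learning is stationary. So is meta-training on independent episodes, if an episode is one observation and the output is an adaptation rule. In both paradigms, Theorem 3.1 replaces repeated epochs by one pass.

In particular, suppose that $T$ is polynomial in a size parameter $n$, and that $q$, $S$ and $\log N$ are polylogarithmic. Then one pass suffices with polylogarithmic memory and $T\operatorname{polylog}n$ observations.

**Worked case study: transporting a sparse-parity bound.** For $k\le n^{0.9}$, identifying a $k$-sparse parity on $n$ bits in one pass over uniform examples requires $\Omega(nk^{0.99})$ bits or $k^{\Omega(k)}$ examples (Garg et al., 2018). Take $k=\lceil\log n\rceil$. Then $\log N=O(\log^2n)$, and $k^{\Omega(k)}$ is superpolynomial. By Corollary 3.2, every multi-pass learner with polynomially many examples and success probability $3/4$ satisfies
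$$
qS\ge \sqrt n/\operatorname{polylog}n .
$$
We do not claim that this exponent is optimal. The deduction holds for any number of passes and uses only the one-pass bound and the size of the class.

### 4.2 Necessity of the hypotheses

**Proposition 4.1 (Separations).** For every $m\ge2$, the following problems exist. All success probabilities are at least $2/3$.

1. **Changing tasks.** A class of $2m$ two-task environments is learnable with two passes, two observations and $O(\log m)$ bits. One sweep with $n$ observations and $S'$ bits requires $n^2S'\ge m/36$.
2. **Many passes.** A stationary class of size $2m$ is learnable with $2m$ passes, $O(\log m)$ observations and $O(\log m)$ bits. One pass requires $n^2S'\ge m/36$.
3. **Large entropy.** A stationary class with $\log N\le m^2+1$ has a decision problem solvable with two passes, four observations and $O(\log m)$ bits. One pass requires $n^3S'\ge m/144$.

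*Description and significance.* Part 1 rules out a single sweep once the distribution may change. Parts 2 and 3 show that any general compiler must pay polynomially in $q$ and in $\log N$, in either memory or samples.

### 4.3 Resulting picture

The table records what is possible with the overhead of Theorem 3.1.

| Data access | Can rereading be removed? | Does one sweep suffice? |
|---|---|---|
| Supervised examples | Yes | Yes |
| Independent meta-training episodes | Yes | Yes |
| A sequence of different tasks | Yes | Not in general |

## 5 Related Work

Su et al. (2026) supply the compiler viewpoint. Their reductions reproduce the original learner's transcript under a causal coupling. Ours approximates only its output law, and so belongs to the approximate, multi-resource extension that they propose.

Memory–sample tradeoffs were developed by Shamir (2014), Steinhardt et al. (2016), Raz (2016) and Garg et al. (2018). Multi-pass lower bounds have required further arguments for particular problems or structural conditions (Dagan and Shamir, 2018; Garg et al., 2019; Lyu et al., 2023; Li et al., 2025). The recent preprint *Parity Learning Beyond Constant Passes* obtains tight bounds for parity with a growing number of passes. Such direct bounds can be sharper than Corollary 3.2 on the problems they cover. We know of no earlier polynomial simulation for arbitrary learners and arbitrary finite classes.

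The closest simulation is due to Braverman et al. (2024). For the coin problem, they sample the end-of-pass states and run the passes in parallel on a modified input, controlling information cost. Parallel simulation of passes also appears in Garg et al. (2019) and Lyu et al. (2023), and it is our starting point. Steinhardt et al. (2016) compile statistical-query algorithms into bounded-memory algorithms, paying for the logarithm of the class size. Guha and McGregor (2008) use the name "pass elimination" for a different technique, which proves worst-case streaming lower bounds.

Chen et al. (2022) show that revisiting tasks can reduce the memory of continual learning exponentially. Their passes draw fresh examples, and so are sweeps in our terminology. Our separations adapt the hide-and-seek problem of Shamir (2014) and the classical index problem.

We also borrow several standard ideas: Doob's conditioned Markov chain, minimax selection of statistical queries (Feldman, 2017), testing by betting (Shafer, 2021), Levin's allocation of work across scales (see Goldreich, 2017), compression by rejection sampling (Harsha et al., 2010), and entropy as an exploration budget (Russo and Van Roy, 2016).

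## 6 Conclusion

For classes of small entropy, access to old examples can be exchanged for polynomially more memory and fresh data. This gives a reduction from multi-pass to read-once learning that applies to every objective defined on the output. Access to old tasks cannot be exchanged in the same way.

### 6.1 Limitations and Future Work

The compiler need not be computationally efficient, and we do not determine its optimal exponents. The proof does not cover reshuffling between passes. Distribution-free PAC classes can also have large entropy because of their unknown marginals. It would be interesting to know whether the logarithm of the number of hypotheses can replace $\log N$ there.

## Broader Impact Statement

These results concern information-theoretic resources. A read-once learner may still retain sensitive information, so they imply no privacy guarantee.

## References

- M. Braverman, S. Garg, Q. Li, S. Wang, D. Woodruff, J. Zhang. A new information complexity measure for multi-pass streaming with applications. STOC, 2024.
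- X. Chen, C. Papadimitriou, B. Peng. Memory bounds for continual learning. FOCS, 2022.
- Y. Dagan, O. Shamir. Detecting correlations with little memory and communication. COLT, 2018.
- V. Feldman. A general characterization of the statistical query complexity. COLT, 2017.
- S. Garg, R. Raz, A. Tal. Extractor-based time-space lower bounds for learning. STOC, 2018.
- S. Garg, R. Raz, A. Tal. Time-space lower bounds for two-pass learning. CCC, 2019.
- O. Goldreich. *Introduction to Property Testing*. Cambridge University Press, 2017.
- S. Guha, A. McGregor. Tight lower bounds for multi-pass stream computation via pass elimination. ICALP, 2008.
- P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan. The communication complexity of correlation. IEEE Transactions on Information Theory, 2010.
- Q. Li, S. Wang, J. Zhang. Multi-pass memory lower bounds for learning problems. COLT, 2025.
- X. Lyu, A. Tal, H. Wu, J. Yang. Tight time-space lower bounds for constant-pass learning. FOCS, 2023.
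- J. I. Munro, M. Paterson. Selection and sorting with limited storage. Theoretical Computer Science, 1980.
- *Parity Learning Beyond Constant Passes*. arXiv:2612.46031.
- R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. FOCS, 2016.
- D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.
- W. Savitch. Relationships between nondeterministic and deterministic tape complexities. JCSS, 1970.
- G. Shafer. Testing by betting. Journal of the Royal Statistical Society A, 2021.
- O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NeurIPS, 2014.
- J. Steinhardt, G. Valiant, S. Wager. Memory, communication, and statistical queries. COLT, 2016.
- J. Su, C. Wang, D. Chang. Structuring relations among learning paradigms via protocol–objective–resource reductions. TMLR, 2026. arXiv:2609.32766.

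## Appendix A Further Discussion of the Reduction

Given the state in which each pass begins, all passes can be run simultaneously. However, a guess of those states may be consistent with the data with probability only $2^{-B}$, so guessing and checking is too expensive.

We instead follow the conditional probability that the guess will prove consistent. Starting from about $2^{-B}$, it can reach a new doubling only about $B$ times. Between doublings, the conditioned computation is at most twice as likely as the unconditioned one, so one pass can sample it. A doubling step may be very rare, but it involves a single observation. We can take that observation first and simulate the rest of the computation around it.

This simulation needs a reference environment. A member of $\mathcal C$ can be a poor choice, because the resulting probes may reveal only that this member is wrong. The surrogate in Proposition 3.5 imitates the entire posterior mixture. Any departure from it therefore distinguishes the remaining candidates from one another.

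## Appendix B Detailed Proofs

### B.1 Proof of Proposition 3.4

**Step 1: running the passes in parallel.** Let $V_t$ list the states after position $t$ in the $q$ passes. Let $V_0$ list their starting states, and put $W=V_T$. Each tuple takes at most $2^B$ values. If $s_0$ is the initial state, define
$$
\sigma(w)=(s_0,w_1,\dots,w_{q-1}),\qquad
K_t(v,v'\mid z)=\prod_{j=1}^qK_{j,t}(v_j,v'_j\mid z),
$$
and $K_t^D=\mathbb E_{z\sim D_t}K_t(\cdot,\cdot\mid z)$. Multiplying transition probabilities and averaging over the independent observations gives, for every environment $D$,
$$
P_D(v_0,\dots,v_T)=\mathbf 1\{v_0=\sigma(v_T)\}\prod_{t=1}^TK_t^D(v_{t-1},v_t).\tag{2}
$$
Call the Markov chain with kernels $K_t^D$ the *free chain*. A probe can run it from any time and state with $B$ bits. Put
$$
h_t^w(v)=(K_{t+1}^\mu\cdots K_T^\mu)(v,w).
$$
Then $h_T^w(v)=\mathbf 1\{v=w\}$ and $h_0^w(\sigma(w))=P_\mu(W=w)$.

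**Step 2: cutting a path.** A *start* is a triple $c=(w,s,u)$ with $0\le s<T$. A pair $(t,v)$ with $t>s$ is an *exit* of $c$ if $t=T$ or $h_t^w(v)>2h_s^w(u)$.

Given a path ending at $w$, set $t_0=0$. Inductively, let $c_i=(w,t_{i-1},v_{t_{i-1}})$, and let $t_i$ be the first time the path reaches an exit of $c_i$. Stop when $t_k=T$. Phase $i$ yields two *pieces*, each with a context and an outcome:

- a *run*, with context $c_i$ and outcome $(t_i-1,v_{t_i-1})$;
- a *jump*, with context $(c_i,t_i-1,v_{t_i-1})$ and outcome $v_{t_i}$.

The list of pieces is the *skeleton*. It determines $W$, and hence the conditional law of the output. Every phase except the last more than doubles $h$, and $h\le1$. Therefore
$$
1\le\kappa:=\mathbb E_\mu k\le1+\mathbb E_\mu\log\frac1{h_0^W(V_0)}\le B+1,\tag{3}
$$
because the last expectation is the entropy of $W$ in bits.

**Step 3: weights of pieces.** Let $\alpha(c)$ be the $P_\mu$-probability that start $c$ occurs, so that $\sum_c\alpha(c)=\kappa$. Consider only starts with $\alpha(c)>0$. For these, $h_s^w(u)>0$.

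For $s\le t<T$, let $Q_c^D(t,v)$ be the probability that the free $D$-chain from $(s,u)$ is at $v$ at time $t$ and has not reached an exit. Set $Q_c^D(t,v)=0$ for $t<s$. Define
$$
g_c(t,v)=\frac{h_t^w(v)}{h_s^w(u)},\qquad
a_c(t,v\mid z)=\sum_{v':\,(t+1,v')\text{ exit}}K_{t+1}(v,v'\mid z)\,g_c(t+1,v'),
$$
and let $a_c(t,v)$ be the mean of $a_c(t,v\mid z)$ over $z\sim\mu_{t+1}$. Give runs and jumps the weights
$$
\begin{aligned}
\lambda^D(c;t,v)&=\alpha(c)\,Q_c^D(t,v)\,a_c(t,v),\\
\lambda^D(c,t,v;v')&=\alpha(c)\,Q_c^\mu(t,v)\,K^D_{t+1}(v,v')\,g_c(t+1,v'),
\end{aligned}
$$
where $(t+1,v')$ ranges over exits.

By (2), under $P_\mu$ and given $W=w$, the path is Markov with transitions $K_t^\mu(v,v')h_t^w(v')/h_{t-1}^w(v)$. The $t_i$ are stopping times for this chain. Hence $\lambda^\mu(y)$ is the probability that piece $y$ occurs. Moreover, given its context and all earlier pieces, a piece has outcome probabilities proportional to $\lambda^\mu$.

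Summing (2) over paths with a fixed skeleton gives one factor $Q^D$ per run and one factor $K^D$ per jump. Thus, on skeletons of positive $P_\mu$-probability,
$$
\frac{P_D(\text{skeleton})}{P_\mu(\text{skeleton})}=\prod_{\text{pieces }y}\frac{\lambda^D(y)}{\lambda^\mu(y)}.\tag{4}
$$

**Step 4: a martingale bound.** Write $\lambda=\lambda^\mu$, and let $0\le\lambda'\le\lambda^D$. For a context $x$, let $\lambda(x)$ and $\lambda'(x)$ denote sums over outcomes. Put
$$
E=\sum_x(\lambda(x)-\lambda'(x))_+,\qquad
\Delta=\sum_y\bigl(\sqrt{\lambda(y)}-\sqrt{\lambda'(y)}\bigr)^2.
$$
We claim that
$$
\mathrm{TV}(\mathcal A(D),\mathcal A(\mu))\le E+11\sqrt\Delta.\tag{5}
$$

Under $P_\mu$, let $X_i=\sqrt{\lambda'(y_i)/\lambda(y_i)}-1$ for the $i$th piece, and let $X_i=0$ after the last piece. By (4), the left side of (5) is at most
$$
\mathbb E\Bigl(1-\prod_i(1+X_i)^2\Bigr)_+\le2\,\mathbb E\Bigl(1-\prod_i(1+X_i)\Bigr)_+ .
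$$
We also have
$$
\Bigl(1-\prod_i(1+X_i)\Bigr)_+\le\Bigl(-\sum_iX_i\Bigr)_++4\sum_iX_i^2 .
$$
If some $X_i<-1/2$, the last term exceeds $1$. Otherwise the inequality follows from $\ln(1+X_i)\ge X_i-X_i^2$.

By Step 3, $\mathbb E\sum_iX_i^2\le\Delta$. The martingale part of $\sum_iX_i$ therefore has expected absolute value at most $\sqrt\Delta$. For the predictable part, let $\Delta_x$ be the contribution of context $x$ to $\Delta$. Then
$$
\lambda(x)\,\mathbb E[X_i\mid\text{context }x]=\tfrac12\bigl(\lambda'(x)-\lambda(x)-\Delta_x\bigr).
$$
So the negative parts of the conditional means have expected sum at most $(E+\Delta)/2$. Altogether, the distance is at most $E+2\sqrt\Delta+9\Delta$. This proves (5) for $\Delta\le1$, and (5) is trivial otherwise.

**Step 5: the probe $F$.** We describe two one-pass procedures that emit pieces. Under $D$, the expected number of emissions of each piece $y$ will be $\lambda^D(y)/(4(B+1))$.

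*The run procedure* chooses start $c$ with probability $\alpha(c)/(B+1)$, and otherwise stays silent. It runs the free chain from $(s,u)$ until an exit. At each earlier point $(t,v)$, including $(s,u)$, it emits $(c;t,v)$ with probability $a_c(t,v)/4$.

At such a point, $g_c(t,v)\le2$. Decomposing $h_t^w(v)$ at the first exit shows that, under $\mu$, the expected sum of $a_c$ from this point until the exit is $g_c(t,v)$. The emission probabilities are therefore valid. Also, the conditional expected number of further emissions under $\mu$ is always at most $1/2$.

*The jump procedure*, on reading $z$ at position $t+1$, emits at most one piece. It chooses $(c,t,v;v')$ with probability
$$
\frac{\alpha(c)\,Q_c^\mu(t,v)\,K_{t+1}(v,v'\mid z)\,g_c(t+1,v')}{4(B+1)}.\tag{6}
$$
Let $m_t(z)$ be the sum of the numerators. We check that $m_t(z)\le1$. The ratio $\alpha(c)/h_s^w(u)$ is the total $\mu$-weight of initial segments from $\sigma(w)$ on which a phase starts at $(s,u)$. Each numerator is therefore a sum of terms of (2), for the environment obtained from $\mu$ by fixing observation $t+1$ to $z$. No path is counted twice, because a path determines its phases. Since (2) is a probability law, $m_t(z)\le1$.

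Emissions at different positions are independent. Their expected total under $\mu$ is $\kappa/(4(B+1))\le1/4$.

It follows that, under $\mu$, either procedure makes at least $j$ emissions with probability at most $2^{-j}$. The probe $F$ chooses a procedure and $j\in\{1,\dots,J\}$ uniformly. It outputs the $j$th emitted piece, or the empty string if there is none. It needs $O(B+\log(2TJ))$ bits. As measures on pieces,
$$
\Gamma F(D)\le\lambda^D,\qquad \|\lambda^\mu-\Gamma F(\mu)\|_1\le8(B+1)2^{-J}=\zeta .
$$
Let $\bar F$ report only the context of the output of $F$. For $\lambda'=\Gamma F(D)$, the triangle inequality gives
$$
E\le\zeta+\Gamma\,\mathrm{TV}(\bar F(D),\bar F(\mu)),\qquad
\sqrt\Delta\le\sqrt\zeta+\sqrt\Gamma\,d_H(F(D),F(\mu)).\tag{7}
$$

**Step 6: compressing the context.** We use the rejection sampling lemma of Harsha et al. (2010). For distributions $P\ll Q$ on a finite set, one can select from an i.i.d. $Q$-sequence an entry with law $P$. Under a fixed prefix-free code, its index has expected length $O(1+\mathrm{KL}(P\|Q))$.

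Put $r_t(c,v)=\alpha(c)Q_c^\mu(t,v)$, a measure of mass at most $B+1$. The seed $\xi$ contains the choice of procedure, the number $j$, and the initial choice made by the run procedure. For each nonzero $r_t$, it also contains an i.i.d. sequence from normalized $r_t$.

For the run procedure, $G_\xi$ outputs one bit stating whether the $j$th emission occurred.

For the jump procedure, the context of an emission on observation $z$ has law
$$
P_{t,z}(c,v)=r_t(c,v)\,a_c(t,v\mid z)/m_t(z).
$$
At the $j$th emission, $G_\xi$ selects the context by rejection sampling. It outputs $t$ and the index, or the context itself if that is shorter. Its memory is thus $O(B+\log(2TJ))$.

The seed and output determine a variable with law $\bar F(D)$. Data processing, (5) and (7) now prove part 2.

For part 1, sum the divergences, in bits, over all jump emissions under $\mu$. The expectation of this sum, multiplied by $4(B+1)$, is at most
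$$
\sum_{t,c,v}r_t(c,v)\,\mathbb E_z\bigl[a_c(t,v\mid z)\log a_c(t,v\mid z)\bigr]
+\kappa\log(B+1)+\sum_t\mathbb E_z\Bigl[m_t(z)\log\frac1{m_t(z)}\Bigr].
$$
By convexity of $x\log x$, the first term is at most
$$
\mathbb E_\mu\sum_{i=1}^k\log g_{c_i}(t_i,V_{t_i})=\mathbb E_\mu\log\frac1{h_0^W(V_0)}\le B,
$$
where the sum telescopes. Since $\sum_t\mathbb E_zm_t(z)=\kappa\ge1$, Jensen's inequality bounds the last term by $\kappa\log T$. By (3), the expected output length is $O(\log(2BT))$. ∎

### B.2 Proof of Proposition 3.5

Put $U=T/\theta\ge64$ and $\eta=\theta^2/(8T)$. Since $\ell=5\ln U$,
$$
Te^{-\ell}\le\gamma,\qquad \frac{3\ell}{2\eta}\le U^4,\qquad 1+\ln U^4\le\ell.\tag{8}
$$

A *bet* is a function $f:\mathcal Z\to[-1/2,1/2]$. Its *score* under a distribution $\nu$ is $\operatorname{sc}_\nu(f)=\mathbb E_\nu[f-2f^2]$. Call $f$ *fair at $t$* if
$$
\rho\{D:\mathbb E_{D_t}f>0\}\le1/2.
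$$
At least one of $f$ and $-f$ is fair at $t$.

**Step 1: testing a bet.** Choose a length $n\in\{1,\dots,\lfloor U^4\rfloor\}$ with $\Pr[n\ge i]=1/i$ throughout this range. By (8), $\mathbb En\le\ell$. Draw $n$ fresh observations from $\nu$, and *accept* if
$$
X:=\sum_{i=1}^n\eta\Bigl\lfloor\frac{\ln(1+f(z_i))}{\eta}\Bigr\rfloor\ge\ell .
$$
The counter needs $O(\ell)$ bits. If $\mathbb E_\nu f\le0$, then $\mathbb Ee^X\le1$, so the acceptance probability is at most $e^{-\ell}$.

Suppose instead that $s=\operatorname{sc}_\nu(f)\ge2\eta$. Since $(1+f)^{-1}\le1-f+2f^2$,
$$
\mathbb E[e^{-X}\mid n]\le(e^\eta(1-s))^n\le e^{-ns/2}.
$$
The test therefore accepts with probability at least $1/2$ when $n\ge\lceil2(\ell+1)/s\rceil$. This threshold is at most $3\ell/s\le U^4$. Hence, in all cases, the acceptance probability $\pi_\nu(f)$ satisfies
$$
\operatorname{sc}_\nu(f)\le2\eta+6\ell\,\pi_\nu(f).\tag{9}
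$$

**Step 2: fair bets are rarely accepted.** A *search* is a randomly seeded experiment with memory $M$ and at most $2T\ell$ observations in expectation. It tests at most $T$ bets, each on fresh observations from a position where the bet is fair. The seed includes the test lengths. The output, together with the seed, identifies the first accepted bet and its position. If none is accepted, the output is empty.

We claim that its probability $p$ of a nonempty output, for $D\sim\rho$, satisfies
$$
p\le9\gamma.\tag{10}
$$

Fix the seed. Let $\phi(D,y)=1$ for the empty output. Otherwise, let $\phi(D,y)=3/2$ if the bet named by $y$ has positive mean under $D$ at its position, and $1/2$ if not. Fairness gives $\mathbb E_{D\sim\rho}\phi(D,y)\le1$ for every $y$. The variational inequality for relative entropy yields $I(D;Y)\ge\mathbb E\ln\phi(D,Y)$.

A bet of nonpositive mean is accepted with total probability at most $Te^{-\ell}\le\gamma$. Averaged over the seed, the information is therefore at least
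$$
p\ln(3/2)-\gamma\ln3\ge0.4p-1.1\gamma .
$$
No seed gives a productive experiment, so this average is at most $\gamma(2+pM)\le2\gamma+p/20$. This proves (10).

**Step 3: choosing $\mu$.** For each $t$, there is a distribution $\mu_t$ such that
$$
\operatorname{sc}_{\mu_t}(f)\le3\eta\qquad\text{for every bet }f\text{ fair at }t.\tag{11}
$$
Suppose not. By compactness, there is a finite family of fair bets such that every distribution gives one of them score greater than $3\eta$. The score is linear in the distribution. By the minimax theorem, some random fair bet has expected score at least $3\eta$ under every distribution.

Put $T$ independent copies of this bet in the seed, and test them in turn on $D_t$. For every $D$, (9) shows that the tests accept independently, each with probability at least $\eta/(6\ell)$. Thus $p\ge T\eta/(12\ell)>10\gamma$, contradicting (10).

**Step 4: $\mu$ imitates the mixture.** Fix a probe with memory $M_0$ and a set $A$ of its outputs. Let $b_t(v)$ be the probability under $\mu$ of an output in $A$, starting from state $v$ after position $t$. Put
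$$
\psi(b)=\theta b-32\theta^2b^2,
$$
so that $0\le\psi'\le\theta$ on $[0,1]$.

Fix $t$ and a state $v$ before position $t$. For the random next state $v'$, put
$$
x=b_t(v')-b_{t-1}(v),\qquad d=\psi(b_t(v'))-\psi(b_{t-1}(v)).
$$
Then $|d|\le\theta|x|$. Under $\mu_t$, we have $\mathbb Ex=0$, and hence $\mathbb Ed=-32\theta^2\mathbb Ex^2$. Define
$$
f_{t,v}(z)=\mathbb E[d+16\theta^2x^2\mid z]-4\eta .
$$
Since $|d+16\theta^2x^2|\le2\theta|x|$, this is a bet, and
$$
2f_{t,v}(z)^2\le16\theta^2\,\mathbb E[x^2\mid z]+\eta/2.\tag{12}
$$
It follows that $\mathbb E_{\mu_t}[f_{t,v}+2f_{t,v}^2]\le-3.5\eta$. By (11), $-f_{t,v}$ is not fair at $t$, so $f_{t,v}$ is fair. For every $D$, (12) and (9) also give
$$
\mathbb E_{D_t}d\le\operatorname{sc}_{D_t}(f_{t,v})+5\eta\le7\eta+6\ell\,\pi_{D_t}(f_{t,v}).\tag{13}
$$

Now run the probe. Before each position $t$, test $f_{t,v}$ for the current state $v$. Report $(t,v)$ at the first acceptance. This uses $M_0+O(\ell)$ bits and at most $T+T\ell$ observations in expectation, so it is a search if $C_0$ is large enough. Let $p_D$ be its probability of acceptance under $D$.

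For the analysis, let the probe continue after acceptance, with states $v_0,\dots,v_T$. Sum (13) over the positions up to and including the first acceptance. The conditional acceptance probabilities in this sum have expected total $p_D$. After an acceptance, $\psi$ can increase by at most $\theta$ in total. Therefore
$$
\mathbb E_D[\psi(b_T(v_T))-\psi(b_0(v_0))]\le7\eta T+7\ell p_D .
$$
The left side is at least $\theta(\Pr_D[A]-\Pr_\mu[A])-32\theta^2$. By (10), the average of the right side over $\rho$ is at most $7\eta T+63\ell\gamma\le\theta^2$. Thus
$$
\mathbb E_{D\sim\rho}\Pr\nolimits_D[A]-\Pr\nolimits_\mu[A]\le33\theta .
$$
The set $A$ was arbitrary. ∎

### B.3 Proof of Theorem 3.1

**Step 1: parameters.** Let $J$ be the least integer for which $12\sqrt\zeta\le\varepsilon/4$. Put $\theta=c\varepsilon^2/\Gamma$, for a small absolute constant $c$. Then $J=O(\Lambda)$, $\ell=O(\Lambda)$, and
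$$
1/\gamma=O(B^2\Lambda^3\varepsilon^{-4}).
$$
Choose $M_0=O(B+\ell)$ large enough for the probes of Proposition 3.4. If $c$ is small enough, $M=M_0+C_0\ell$ satisfies $\gamma M\le1/20$. The implied constants in Step 2 do not depend on $c$.

**Step 2: when no productive experiment remains.** Suppose that no experiment with memory $M$ is productive for $\rho$. Take $\mu$ from Proposition 3.5, and then $F$ and $G_\xi$ from Proposition 3.4. By (1), every probe with memory $M_0$ has $I(D;Y)\le\gamma(2+\mathbb E|Y|)$.

For $F$, the triangle inequality through $F(\rho)$ gives
$$
\mathbb E_\rho\,d_H^2(F(D),F(\mu))\le2\gamma(2+M_0)+4\cdot33\theta=O(\theta).
$$
For $G_\xi$, the expected output length under $\rho$ exceeds that under $\mu$ by at most $33\theta M_0$. Its average over $\xi$ is therefore $O(\ell)$, so the average information is $O(\gamma\ell)=O(\theta^2)$. Pinsker's inequality and Proposition 3.5 give
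$$
\mathbb E_\rho\mathbb E_\xi\mathrm{TV}(G_\xi(D),G_\xi(\mu))=O(\theta).
$$
For small enough $c$, Proposition 3.4 now yields
$$
\mathbb E_\rho\mathrm{TV}(\mathcal A(D),\mathcal A(\mu))\le O(\Gamma\theta+\sqrt{\Gamma\theta})+\varepsilon/4\le\varepsilon/2.\tag{14}
$$

**Step 3: a learner for a given prior.** For every prior on $\mathcal C$, fix a productive experiment with memory $M$ if one exists. Otherwise fix an environment $\mu$ satisfying (14).

Start from a prior $\rho_0$. While the current posterior has a productive experiment, run it in a fresh sweep and append its output to a stored list. When it has none, output a sample from $\mathcal A(\mu)$, which requires no data. The list determines every previous experiment and the current posterior, so these need not be stored.

Charge a round $1+|Y|+n/(2T\ell)$. By (1) and the chain rule for mutual information, the expected charge of any finite number of rounds is at most $(\ln N)/\gamma$. Hence the process stops almost surely, and the same bound holds for its total charge.

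Abort if the charge would exceed
$$
R_0=\frac{4\ln(2N)}{\gamma\varepsilon},
$$
checking the cost $1+n/(2T\ell)$ before each sweep and the cost $|Y|$ afterward. By Markov's inequality, this happens with probability at most $\varepsilon/4$.

The resulting learner uses at most $R_0$ sweeps and $2T\ell R_0$ observations. With self-delimiting encodings, its list occupies $O(R_0)$ bits. The current experiment and the position counters also fit in $O(R_0)$ bits.

Given a terminal list of the untruncated process, $D$ has the posterior law to which (14) applies. Let $e_D(\rho_0)$ be the total variation distance between this learner's output law under $D$ and $\mathcal A(D)$. By convexity,
$$
\mathbb E_{D\sim\rho_0}e_D(\rho_0)\le3\varepsilon/4.\tag{15}
$$

**Step 4: removing the prior.** The convex hull of the vectors $e(\rho_0)\in\mathbb R^N$ contains a vector with every coordinate below $\varepsilon$. Otherwise, a separating hyperplane would give a prior $\rho$ with $\mathbb E_{D\sim\rho}e_D(\rho_0)\ge\varepsilon$ for all $\rho_0$. Taking $\rho_0=\rho$ would contradict (15).

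By Carathéodory's theorem, such a vector is a mixture of at most $N+1$ of the vectors $e(\rho_0)$. Let $\mathcal A'$ draw one of the corresponding learners, store its index, and run it. By convexity, its error is at most $\varepsilon$ on every $D\in\mathcal C$. Finally,
$$
R_0=O(B^2\Lambda^3\varepsilon^{-5}\log(2N)),
$$
which gives the stated resource bounds. ∎

### B.4 Proof of Proposition 4.1

We use a standard information bound. Let $z$ be uniform in $\{0,1\}^m$, and let $Y$ be a randomized function of $z$ with at most $2^{S'}$ values. Let $\Omega\subseteq[m]$ be independent of $(z,Y)$, with $\Pr[i\in\Omega]\le p$ for every $i$. By independence of the bits and the chain rule,
$$
I(Y;z_\Omega\mid\Omega)\le p\sum_iI(Y;z_i\mid z_{<i})\le pS'.
$$
By Pinsker's inequality, replacing $z_\Omega$ by fresh bits changes the law of $(\Omega,Y,z_\Omega)$ by at most $\sqrt{pS'}$.

**Parts 1 and 2.** For $x\in[m]$ and $\beta\in\{0,1\}$, let $D_{x,\beta}$ generate $(a,a_x\oplus\beta)$ with $a$ uniform in $\{0,1\}^m$. The goal is to identify $(x,\beta)$.

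Compare with examples $(a,y)$ having uniform labels, and put $z_i=a_i\oplus y$. Conditioning on $z_x=\beta$ gives $D_{x,\beta}$. Replace the examples by uniformly labeled ones, starting from the first. At each replacement, the incoming state is independent of $(x,\beta)$. The information bound with $\Omega=\{x\}$ shows that the law of the next state changes by at most $\sqrt{S'/m}$, on average over uniform $(x,\beta)$.

After $n$ examples, even a decoder given $x$ therefore guesses $\beta$ with probability at most $1/2+n\sqrt{S'/m}$. Success probability $2/3$ requires $n^2S'\ge m/36$.

For part 1, let the first task be $D_{x,\beta}$, and let the second always return an example naming $x$. The preceding bound applies to one sweep. With one example from each task, a first pass records $x$ and a second recovers $\beta$.

For part 2, use the stationary class $\{D_{x,\beta}\}$. Test one candidate per pass on $\lceil\log(6m)\rceil$ examples. Each wrong candidate agrees with an example with probability at most $1/2$. With probability at least $2/3$, only the correct candidate survives.

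**Part 3.** An environment is specified by $X\in\{0,1\}^{m\times m}$ and $\beta\in\{0,1\}$. An observation chooses a row or column uniformly and reveals its type, index and entries. Column entries are XORed with $\beta$. The goal is to find $\beta$.

Four observations contain both types with probability $7/8$. The first pass records a row index and a column index. The second compares their common entry.

For the lower bound, choose $X$ and $\beta$ uniformly. We may assume $n\le m$. Replace the observed strings by fresh uniform strings, again starting from the first. At each replacement, the incoming state is independent of $(X,\beta)$.

The current row or column recurs later with probability at most $n/m$. If it does not recur, later observations depend on its string only at the indices of later observations of the opposite type. These indices are independent of the string and the next state, and each occurs with probability at most $n/m$. Each replacement therefore changes the success probability by at most
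$$
n/m+\sqrt{nS'/m}\le2\sqrt{nS'/m}.
$$
After all replacements, the success probability is $1/2$. Success probability $2/3$ thus requires $n^3S'\ge m/144$. ∎
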